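# Verified computation of Bessel and related functions of complex order in $O(p^{4/3+\varepsilon})$ bit operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is proposed for enclosing the Bessel functions $J_\nu(x)$, $Y_\nu(x)$, $I_\nu(x)$ and $K_\nu(x)$ with radius $2^{-p}$ when the order and the argument are both general complex numbers. For every $\varepsilon>0$, it needs $O(p^{4/3+\varepsilon})$ bit operations, uniformly for $(\nu,x)$ in a fixed compact set that avoids the cut $x\le 0$. The best previous bound known to us is $p^{3/2+o(1)}$, which dates from the 1980s. The algorithm applies to solutions of rational differential-difference systems with one parameter, provided that they grow moderately and can be computed in quasi-linear time at short rational parameters. Away from singular points and cuts, this covers the incomplete gamma, parabolic cylinder, Struve and Legendre functions, hypergeometric functions with one free parameter, and incomplete Mellin transforms of holonomic functions with rational data. The main tool is a formula, with a computable error bound, that recovers the value at a general order from about $p^{1/3}$ values at rational orders. For an $n\times n$ matrix order of bounded norm and any Jordan structure, and for $p\ge n$, the cost is $O(np^{4/3+\varepsilon})+\tilde O(n^3p)$.

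## 1. Introduction

For $\nu\in\mathbb C$ and $x\in\mathbb C\setminus(-\infty,0]$, the Bessel function of the first kind is
$$
J_\nu(x):=\Big(\frac x2\Big)^{\nu}\sum_{k=0}^\infty\frac{(-x^2/4)^k}{k!\,\Gamma(\nu+k+1)}. \tag{1.1}
$$
It is entire in $\nu$, so the primary matrix function $J_A(x)$ exists for every square matrix $A$ [8]. This matrix function solves coupled Bessel equations [10]. Miyajima [15] gave verification algorithms for $\Gamma(A)$ and named the matrix Bessel function as a further target. These algorithms combine a block diagonalization, scalar enclosures, and accelerated argument reductions (ARs), that is, repeated use of the recurrence of $\Gamma$.

We study how the cost of an enclosure grows when its radius $2^{-p}$ tends to zero. The difficulty is already present for scalars. If $\nu$ is a fixed algebraic number, the bit-burst method [3, 9] computes $J_\nu(x)$ in $p^{1+o(1)}$ bit operations. If $\nu$ is a general complex number, the differential equation has $p$-bit coefficients and that method loses its advantage. The fastest method known to us in this case is the baby-step giant-step method of Borwein [1] and of Chudnovsky and Chudnovsky [3], which costs $p^{3/2+o(1)}$. Rectangular splitting [11] is faster in practice over a wide range of precisions, but does not improve the exponent. The survey [12] treats the gamma function. The recent paper [13, Section 5] still gives $p^{3/2+o(1)}$ for a holonomic function with general complex data.

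Here the exponent is lowered to $4/3+\varepsilon$ for functions with one general parameter and a general argument.

- Theorem 4.5 proves the bound $O(p^{4/3+\varepsilon})$, uniformly on compact sets, for every *admissible* family. Such a family satisfies a rational recurrence in the parameter, a rational differential equation in the argument, and a growth condition. It is also computable in quasi-linear time at short rational parameters.
- Theorem 5.1 applies this to the functions listed in the abstract. The argument must stay away from the singular points and cuts, and any further parameters must be fixed and rational.
- Theorem 6.2 encloses the corresponding functions of an $n\times n$ matrix of bounded norm in $O(np^{4/3+\varepsilon})+\tilde O(n^3p)$ bit operations when $p\ge n$. The matrix may be defective.

The proof has two ingredients. The first is an acceleration of ARs. All blocks of $L$ consecutive steps of an AR are values of one polynomial, which occupies about $L^2$ bits. Using the technique of Kedlaya and Umans [14], we evaluate it at $p/L$ points in about $L^2+p^2/L$ operations. This is $p^{4/3}$ for $L=p^{2/3}$.

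That suffices for $\Gamma(\nu)$, but not for (1.1), whose term ratio depends separately on $k$, $\nu+k$ and $x$. The recurrence $J_{\nu+1}=(2\nu/x)J_\nu-J_{\nu-1}$ has the right dependence on the order. However, it comes with no starting value, and its coefficients contain the $p$-bit number $x$.

The second ingredient, Theorem 4.3, removes both obstacles. It gives about $KM$ bits of the value at $\nu$ from $O(K)$ recurrence steps and the values at $M$ rational orders. With $M\approx p^{1/3}$, only $O(p^{2/3})$ steps remain, so their coefficients may contain $p^{1/3}$ bits of $x$. A short Taylor series then accounts for the remaining bits.

The formula is a variant of Hermite's contour formula for interpolation. It is related to sampling series with a rapidly decaying multiplier [19], and it plays the role that a normalizing sum plays in Miller's algorithm [7]. A similar trade-off between two sums underlies the theta splitting in [13]. We have not found this use of the formula in the literature.

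Section 2 fixes notation and recalls known results. Section 3 accelerates the ARs. Section 4 develops the scalar algorithm, and Section 5 applies it to special functions. Section 6 treats matrices, and Section 7 discusses limitations and open cases.

## 2. Preliminaries

Let $\mathsf i:=\sqrt{-1}$, $\mathbb C_{++}:=\{s:\operatorname{Re}s>0\}$, $\mathbb Z_-:=\{0,-1,\dots\}$ and $(s)_k:=s(s+1)\cdots(s+k-1)$. We write $\|\cdot\|$ for the $\infty$-norm of a vector or matrix, and $\|\cdot\|_1$ for the sum of the moduli of the coefficients of a polynomial. A *rational* number is an element of $\mathbb Q(\mathsf i)$. It is *dyadic* if its denominator is a power of two, and its *length* is the number of bits needed to write it.

Costs are bit operations on a multitape Turing machine. The symbol $\tilde O$ hides powers of $\log p$. The number $\varepsilon>0$ is fixed, and $p$ is sufficiently large. Constants may depend on $\varepsilon$, on the function and on the compact sets, and they are built into the algorithms.

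Complex inputs are supplied through dyadic approximations. Our functions are Lipschitz near the compact sets considered, so we may assume that the inputs are dyadic of length $O(p)$.

To *enclose* a quantity with radius $\delta$ means to compute a dyadic midpoint whose entries are guaranteed to be within $\delta$ of the exact ones. If no radius is given, it is $2^{-P}$ for any prescribed $P=\tilde O(p)$.

The following tasks have quasi-linear cost [2, 6]:

- arithmetic on integers and integer polynomials, including Taylor shifts;
- simultaneous modular reduction and Chinese remaindering;
- univariate multipoint evaluation modulo an integer, and interpolation modulo a prime;
- sorting, sieving for primes, and evaluating elementary functions on compact sets.

Rounding errors are controlled by two elementary bounds. Perturbing each of $X_1,\dots,X_N$ by at most $\delta\le1$ changes their product by at most $N\delta\prod_j(1+\|X_j\|)$. If $\|X^{-1}\|\delta\le1/2$, perturbing $X$ by $\delta$ changes $X^{-1}$ by at most $2\|X^{-1}\|^2\delta$. Hence $\tilde O(p)$ guard bits suffice whenever these products and inverses are bounded by $2^{\tilde O(p)}$.

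Lemma 2.1 states the binary splitting and baby-step giant-step bounds.

**Lemma 2.1** (cf. [1, 3, 11]). *Let $T_0,\dots,T_{N-1}$ be matrices of fixed dimension, and let $N=\tilde O(p)$.*

*(a) If their entries are rational of length at most $h=\tilde O(p)$, then $T_{N-1}\cdots T_0$ can be computed exactly in $\tilde O(Nh)$ operations.*

*(b) Suppose $T_k=T(k)$, where $T$ is a matrix polynomial of bounded degree with bounded dyadic coefficients of length $\tilde O(p)$. Then $T_{N-1}\cdots T_0$ can be enclosed in $\tilde O(p\sqrt N)$ operations.*

*Proof.* For (a), clear denominators and multiply along a balanced tree.

For (b), let $L:=\lceil\sqrt N\rceil$. Approximate $T(s+L-1)\cdots T(s)$ by a product tree in fixed-point arithmetic. Scale the result to integer coefficients and evaluate it exactly at $0,L,2L,\dots$, working modulo a sufficiently large power $2^{\tilde O(p)}$. Then multiply at most $2L$ matrices, including the leftover factors. Errors are amplified by at most $p^{O(N)}$, so each stage costs $\tilde O(Lp)$. ∎

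Section 6 uses the following result.

**Lemma 2.2** (Pan [16]). *Let $\chi$ be a monic polynomial of degree $n\le p$, with dyadic coefficients of length $\tilde O(p)$ and all zeros in $|z|\le2$. For $P=\tilde O(p)$, dyadic numbers $z_1,\dots,z_n$ with $\|\chi-\prod_j(z-z_j)\|_1\le2^{-P}$ can be computed in $\tilde O(np)$ operations.*

The statement in [16] uses the unit disc and a relative error. Passing to the form above costs $O(n)$ additional bits.

## 3. Acceleration of the ARs

Ordinary multipoint evaluation of a polynomial of degree $D$ at $R$ points costs $\tilde O((D+R)p)$. Theorem 3.1 replaces $Dp$ by the size of the polynomial. Its proof applies the inverse Kronecker substitution and the modular lifting of [14] to blocks of digits.

**Theorem 3.1.** *Let $1\le D,R\le p$. Let $Q\in\mathbb Z[\mathsf i][s]$ have degree less than $D$ and coefficients of modulus less than $2^D$. Let $z_1,\dots,z_R$ be dyadic, of length $\tilde O(p)$ and modulus $p^{O(1)}$. Then $Q(z_1),\dots,Q(z_R)$ can be enclosed in $O(p^\varepsilon(D^2+Rp))$ operations.*

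*Proof.* Treating real and imaginary coefficients separately, we assume $Q\in\mathbb Z[s]$. Fix an integer $m>3/\varepsilon$ and let $g:=\lceil D^{1/m}\rceil$, so that $g^m=O(D)$. Writing exponents in base $g$ gives
$$
Q(s)=F(s,s^g,\dots,s^{g^{m-1}}),
$$
where $F$ has the same coefficients as $Q$ and degree less than $g$ in each variable.

Compute dyadic approximations $u_{ji}$ of $z_j^{g^i}$. The gradient of $F$ near these points is bounded by $2^{O(D\log p)}$, so approximations of length $\tilde O(p)$ suffice. It remains to compute $F(u_{j0},\dots,u_{j,m-1})$ exactly for all $j$.

Let $\tau:=\mathsf i\,2^D$. Expanding $\operatorname{Re}u_{ji}$ and $2^{-D}\operatorname{Im}u_{ji}$ in base $4^D$ gives $u_{ji}=\phi_{ji}(\tau)$ with $\phi_{ji}\in\mathbb Z[t,t^{-1}]$. The coefficients of $\phi_{ji}$ have modulus less than $4^D$, and its exponents lie in $[-E,E]$, where $E=\tilde O(p/D)$. Define
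$$
\Phi_j:=F(\phi_{j0},\dots,\phi_{j,m-1}).
$$
Its exponents lie in $[-mgE,mgE]$, and its coefficients are bounded by
$$
D2^D\big((2E+1)4^D\big)^{mg}=2^{\tilde O(gD)}.
$$
Once $\Phi_j$ is known, the required value $\Phi_j(\tau)$ is obtained by shifts and additions in $\tilde O(g^2p)$ operations.

We compute the $\Phi_j$ modulo $\tilde O(gD)$ primes $\ell$ with $2mgE+1<\ell=\tilde O(gp)$, and apply Chinese remaindering. Modulo $\ell$, we evaluate the $\phi_{ji}$ at $t=1,\dots,2mgE+1$, apply $F$, and interpolate. Apart from the applications of $F$, this costs $\tilde O(g^2(D^2+Rp))$ in total.

For each $\ell$, we must evaluate $F$ at $O(RgE)$ points of $\mathbb F_\ell^m$. Lift the coefficients and coordinates to integers in $[0,\ell)$. The lifted values lie in $[0,g^m\ell^{mg})$. They are therefore determined by their residues modulo all primes $\ell'$ up to a bound $O(g\log p)$.

For each $\ell'$, tabulate the lifted polynomial on all of $\mathbb F_{\ell'}^m$, substituting one variable at a time. The table has $\tilde O(D)$ entries and costs $\tilde O(gD)$. Read off the required values by sorting the points together with the table. Summing over $\ell'$, the cost for one $\ell$ is $\tilde O(g^2(D+RE))$.

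The total is $\tilde O(g^3(D^2+Rp))$, and $g^3=O(p^{3/m})$. ∎

**Corollary 3.2.** *Let $1\le h=O(p^{1/3})$ and $Nh=\tilde O(p)$. Let $T$ be a matrix of fixed dimension over $\mathbb Z[\mathsf i][s]$, of degree $O(h)$, with coefficients of length $\tilde O(h)$. Let $z$ be dyadic, of length $\tilde O(p)$ and modulus $p^{O(1)}$. Then $T(z+N-1)\cdots T(z)$ can be enclosed in $O(p^{4/3+\varepsilon})$ operations.*

*Proof.* Let $L:=\lceil p^{2/3}/h\rceil$ and $Q(s):=T(s+L-1)\cdots T(s)$. The degree and the coefficient length of $Q$ are $\tilde O(p^{2/3})$, so a product tree gives $Q$ exactly in $\tilde O(p^{4/3})$ operations.

Apply Theorem 3.1, with $\varepsilon/2$, to the entries of $Q$ at the $\lfloor N/L\rfloor=\tilde O(p^{1/3})$ points $z+jL$. Treat the last incomplete block in the same way, and multiply the results. Each $T(z+k)$ has norm at most $2^{\tilde O(h)}$, so $\tilde O(p)$ guard bits suffice. ∎

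Sums of products are handled in the same way. For a matrix function $G$, define
$$
\Sigma_N(s):=I+\sum_{k=1}^{N-1}G(s+k-1)\cdots G(s). \tag{3.1}
$$
If $G$ is rational with common denominator $\psi$, put
$$
T(s):=\psi(s)\begin{bmatrix}G(s)&0\\ I&I\end{bmatrix}. \tag{3.2}
$$
The bottom block row of $T(s+N-1)\cdots T(s)$ is then $\prod_{k=0}^{N-1}\psi(s+k)\cdot[\,\Sigma_N(s),\ I\,]$.

## 4. Algorithm for scalar orders

Section 4.1 describes the class of functions. Sections 4.2 and 4.3 show how to change the argument and the order, respectively. Section 4.4 combines the two.

### 4.1. Admissible families

**Definition 4.1.** Let $U\subseteq\mathbb C$ be open and connected. A holomorphic map $y:\mathbb C_{++}\times U\to\mathbb C^d$ is *admissible* if the following conditions hold.

**(A1)** There are matrices $B$ and $C$ such that
$$
y(s+1,x)=C(s,x)\,y(s,x),\qquad \partial_xy(s,x)=B(s,x)\,y(s,x).
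$$
The matrices $B$, $C$ and $C^{-1}$ become matrices over $\mathbb Z[\mathsf i][s,x]$ after multiplication by $\alpha(s)\beta(x)$. Here $\alpha$ and $\beta$ are polynomials over $\mathbb Z[\mathsf i]$ with no zeros in $\mathbb C_{++}$ and $U$, respectively.

**(A2)** For $\operatorname{Re}s\ge1/2$, we have $\|y(s,x)\|\le\exp\big(O(|s|\log(2+|s|))\big)$, uniformly for $x$ in compact subsets of $U$.

**(A3)** There is a dyadic $x_*\in U$ such that $y(s,x_*)$ can be enclosed in $\tilde O(p)$ operations, uniformly for rational $s$ of length $O(\log p)$ in any fixed compact subset of $\mathbb C_{++}$.

For the rest of Section 4, fix an admissible $y$ and a compact set $\mathcal X\subset U$. Let $\mathcal X'\subset U$ be the compact closure of a connected open set containing $\mathcal X$ and $x_*$. Choose $\rho>0$ so that the closed $\rho$-neighborhood of $\mathcal X'$ lies in $U$.

### 4.2. Changing the argument

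Part (a) of Lemma 4.2 is the bit-burst method [3, 9]. We include the proof because we need uniformity in $s$.

**Lemma 4.2.** *Let $s$ lie in a fixed compact subset of $\mathbb C_{++}$. Let $x_0$ be dyadic of length $O(p)$ and lie in a sufficiently small fixed neighborhood of $\mathcal X$.*

*(a) If $s$ is rational of length $O(\log p)$, then $y(s,x_0)$ can be enclosed in $\tilde O(p)$ operations.*

*(b) Let $s$ and $x$ be dyadic of length $O(p)$, with $|x-x_0|\le\rho2^{-h}$ and $1\le h\le p$. The transition matrix taking $y(s,x_0)$ to $y(s,x)$ has bounded norm and can be enclosed in $\tilde O(p\sqrt{p/h})$ operations.*

*Proof.* Let $x'\in\mathcal X'$ and $|\delta|\le\rho2^{-h}$. Let $\Psi(t)=\sum_k\Psi_kt^k$ solve $\Psi'=B(s,x'+t)\Psi$ with $\Psi(0)=I$. By Gronwall's inequality, $\Psi$ is uniformly bounded on $|t|\le\rho$. Hence $\|\Psi_k\delta^k\|=O(2^{-hk})$, and $N=\tilde O(p/h)$ terms suffice for $\Psi(\delta)$.

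Clear denominators in the differential equation and compare coefficients. This expresses $(k+1)\alpha(s)\beta(x')\Psi_{k+1}$ through boundedly many preceding coefficients. Stack the corresponding terms $\Psi_j\delta^j$ and the partial sum into $V_k$. Then
$$
(k+1)\alpha(s)\beta(x')\,V_{k+1}=T(k)V_k,
$$
where the entries of $T$ are fixed polynomials in $k,s,x',\delta$. The accumulated denominator $N!(\alpha(s)\beta(x'))^N$ has modulus at least $2^{-O(N)}$. Lemma 2.1 (b) now proves (b).

If $s$, $x'$ and $\delta$ have length $\tilde O(h)$, Lemma 2.1 (a) gives $\Psi(\delta)$ in $\tilde O(Nh)=\tilde O(p)$ operations. To prove (a), start from (A3). Boundedly many such steps with $h=1$ lead from $x_*$ to a truncation of $x_0$ of constant length. Then pass through the truncations of $x_0$ whose lengths double, which takes $O(\log p)$ further steps. ∎

### 4.3. Reduction to rational orders with a computable error bound

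In this subsection the argument is fixed and omitted. We use only that $y$ and $C$ are holomorphic on $\mathbb C_{++}$, that $C$ is nonsingular there, and that $y(s+1)=C(s)y(s)$.

Let $K\ge7$ and $1\le M\le K$ be integers, and let $\operatorname{Re}\nu\ge1$. Choose $\sigma\in\mathbb Z[\mathsf i]$ such that
$$
\nu-\sigma=u+\mathsf iv,\qquad |u|\le\tfrac12,\quad 1\le v\le2.
$$
Then $\operatorname{Re}\sigma\ge1$. Let $\nu_0=\nu-\eta$ be an approximation of $\nu$, and put $\mu:=\nu+4K$ and $\mu_0:=\nu_0+4K$. Define
$$
s_j:=\sigma+3K+\frac jM,\qquad \Omega(s):=\prod_{j=0}^{2KM-1}(s-s_j),
$$
$$
\omega(s):=(s-\mu_0)\Omega(s),\qquad \kappa(s):=\frac{\sin\pi(s-\nu_0)}{\sin\pi(s-\nu)}.
$$
The function $\kappa$ has period one, and the $2KM$ nodes $s_j$ fall into only $M$ classes modulo one. Let $\Sigma_N$ be as in (3.1) for
$$
G(s):=\frac{\omega(s)}{\omega(s+1)}\,C(s)=\frac{s-\mu_0}{s+1-\mu_0}\prod_{a=0}^{M-1}\frac{s+1-s_a-2K}{s+1-s_a}\;C(s). \tag{4.1}
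$$
Finally, let $\mathcal S$ be the boundary of the axis-parallel square with center $\mu$ and half side $4K+\frac12$. It lies in $\operatorname{Re}s\ge1/2$.

**Theorem 4.3.** *Suppose $\|C(\nu+k)^{\pm1}\|\le\Lambda$ for $k=0,\dots,8K-1$, and*
$$
0<|\eta|\le\eta_*:=\frac1{34K}\exp\Big(-\frac{5K}{M}(3+\log\Lambda)^2\Big). \tag{4.2}
$$
*Then $\Sigma_{8K+1}(\nu)$ is nonsingular, and the vector*
$$
\widehat y:=-\frac{\pi\,\omega(\nu)}{\sin\pi\eta}\;\Sigma_{8K+1}(\nu)^{-1}\sum_{a=0}^{M-1}\frac{\kappa(s_a)}{\omega'(s_a)}\,\Sigma_{2K}(s_a)\,y(s_a) \tag{4.3}
$$
*satisfies*
$$
\|y(\nu)-\widehat y\|\le 6\,\Lambda^{4K}\,4^{-KM}\max_{s\in\mathcal S}\|y(s)\|. \tag{4.4}
$$

*Proof.* We derive an exact identity, bound its remainder, and then bound the inverse of its coefficient matrix.

*The identity.* The function $z:=y/\omega$ satisfies $z(s+1)=G(s)z(s)$. The singularity of $\kappa z$ at $\mu_0$ is removable, because $\kappa(\mu_0)=0$. Its other singularities inside $\mathcal S$ are at most simple poles, at $\nu,\nu+1,\dots,\nu+8K$ and at the nodes. These two sets are disjoint because $v\ge1$.

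At $\nu+k$, the residue is $\pi^{-1}\sin(\pi\eta)\,z(\nu+k)$. At $s_j$, it is $\kappa(s_j)y(s_j)/\omega'(s_j)$. By (4.1), $G$ is holomorphic at every node, so the residues of $z$ at $s_a,s_a+1,\dots,s_a+2K-1$ satisfy the same recurrence as $z$. The periodicity of $\kappa$ and the residue theorem give
$$
\frac{\sin\pi\eta}{\pi\,\omega(\nu)}\Sigma_{8K+1}(\nu)y(\nu)+\sum_{a=0}^{M-1}\frac{\kappa(s_a)}{\omega'(s_a)}\Sigma_{2K}(s_a)y(s_a)=\frac1{2\pi\mathsf i}\oint_{\mathcal S}\kappa z\,ds=:\mathcal E. \tag{4.5}
$$

*The remainder.* We have $|\mu-s_j|\le K+\frac52$. For $s\in\mathcal S$, it follows that
$$
|s-s_j|\ge3K-2\ge2|\mu-s_j|,
$$
and hence $|\Omega(\mu)/\Omega(s)|\le4^{-KM}$. On $\mathcal S$ we also have $|\cot\pi(s-\nu)|\le\coth(\pi/2)$. Since $|\eta|\le1/8$,
$$
|\kappa(s)|=|\cos\pi\eta+\sin\pi\eta\,\cot\pi(s-\nu)|\le2.
$$
The contour has length $32K+4$, and $|s-\mu_0|\ge4K$ on it. Therefore
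$$
\|\Omega(\mu)\mathcal E\|\le3\cdot4^{-KM}\max_{\mathcal S}\|y\|. \tag{4.6}
$$

*Decay of the weights.* We claim that
$$
\Big|\frac{\Omega(\mu)}{\Omega(\mu+k)}\Big|\le\exp\Big(3|k|-\frac{Mk^2}{20K}\Big),\qquad k\in\mathbb Z,\ |k|\le4K. \tag{4.7}
$$
Consider the odd function
$$
\lambda(t):=\frac12\log\frac{(K+t)^2+v^2}{(K-t)^2+v^2}.
$$
The product in (4.1) shows that, for every integer $i$,
$$
\log\Big|\frac{\Omega(\mu+i+1)}{\Omega(\mu+i)}\Big|=\sum_{a=0}^{M-1}\lambda\Big(u+i+1-\frac aM\Big).
$$
Telescope, using oddness when $k<0$. For either sign of $k$, this writes $\log|\Omega(\mu+k)/\Omega(\mu)|$ as a sum over $i=0,\dots,|k|-1$ of $M$ terms $\lambda(t)$ with $i-\frac12\le t\le i+\frac32$.

For $0\le t\le4K+\frac12$, we have $(K-t)^2+v^2\le10K^2$, so
$$
\lambda(t)\ge\frac12\log\Big(1+\frac{2t}{5K}\Big)\ge\frac t{10K}.
$$
For $-\frac12\le t<0$, we have $\lambda(t)\ge-\log\frac{K+1/2}{K-1/2}\ge-2/K$. Thus every term belonging to $i$ is at least $(i/10-2)/K$. Summing, and using $M\le K$, proves (4.7).

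*The inverse.* For $|k|\le4K$, let $\Pi_k$ be the product of $|k|$ recurrence matrices, or of their inverses, that takes $y(\mu)$ to $y(\mu+k)$. Then $\Pi_0=I$ and $\|\Pi_k\|\le\Lambda^{|k|}$. By (3.1) and (4.1),
$$
W:=\frac{\Omega(\mu)\sin\pi\eta}{\pi\,\omega(\nu)}\,\Sigma_{8K+1}(\nu)=\Big(\sum_{k=-4K}^{4K}w_k\Pi_k\Big)\Pi_{-4K}^{-1}, \tag{4.8}
$$
where
$$
w_k:=\frac{\sin\pi\eta}{\pi(k+\eta)}\,\frac{\Omega(\mu)}{\Omega(\mu+k)}.
$$
We have $|w_0-1|\le|\eta|$. For $k\ne0$, (4.7) gives
$$
\|w_k\Pi_k\|\le2|\eta|\exp\Big((3+\log\Lambda)|k|-\frac{Mk^2}{20K}\Big)\le2|\eta|\exp\Big(\frac{5K}M(3+\log\Lambda)^2\Big).
$$
By (4.2), $\|\sum_kw_k\Pi_k-I\|\le(16K+1)/(34K)\le1/2$. Hence $W$ is nonsingular, and
$$
\|W^{-1}\|\le2\Lambda^{4K}. \tag{4.9}
$$
Identity (4.5) now reads $W(y(\nu)-\widehat y)=\Omega(\mu)\mathcal E$. Thus (4.6) and (4.9) give (4.4). ∎

For $\eta\to0$, (4.3) becomes Lagrange interpolation at the $2KM$ nodes, and $\nu$ enters all $M$ sums $\Sigma_{2K}(s_a)$. With $\eta\ne0$, these sums contain only $\nu_0$, and just one sum contains $\nu$. The Gaussian decay (4.7) allows $\nu_0$ to have roughly $K/M$ bits, up to logarithmic factors, instead of $K$.

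### 4.4. Overall algorithm

Let $\nu$ range over a fixed compact subset of $\mathbb C_{++}$. By one application of $C^{-1}$, we may assume $\operatorname{Re}\nu\ge1$. Since $|\alpha(s)|\ge1$ for $\operatorname{Re}s\ge1$, (A1) provides one bound $\Lambda=p^{O(1)}$ that is valid for all $K\le p$ and all arguments in $\mathcal X'$.

**Algorithm 4.4.** Given $\nu$, $x\in\mathcal X$ and $p$, this algorithm encloses $y(\nu,x)$ with radius $2^{-p}$.

**Step 1.** Set $M:=\lceil p^{1/3}\rceil$ and $K:=M^2$. Choose an integer $b=O(M\log^2p)$ with $2^{-b}\le\eta_*$. Choose dyadic $\nu_0$ and $x_0$, of lengths $O(b)$ and $O(M)$, such that
$$
2^{-b-2}\le|\nu-\nu_0|\le2^{-b},\qquad|x-x_0|\le\rho2^{-M}.
$$
Use the notation of Section 4.3 with the argument $x_0$.

**Step 2.** Enclose $y(s_a,x_0)$ for $a=0,\dots,M-1$.

**Step 3.** For the same $a$, compute $\Sigma_{2K}(s_a)$ and $\omega'(s_a)$ exactly, and enclose $\kappa(s_a)$.

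**Step 4.** Enclose $\omega(\nu)$ and $\Sigma_{8K+1}(\nu)$ by Corollary 3.2.

**Step 5.** Enclose $y(\nu,x_0)$ by (4.3) and (4.4).

**Step 6.** Enclose $y(\nu,x)$ by Lemma 4.2 (b).

**Theorem 4.5.** *Let $y$ be admissible and $\varepsilon>0$. Uniformly for $(\nu,x)$ in a fixed compact subset of $\mathbb C_{++}\times U$, Algorithm 4.4 encloses $y(\nu,x)$ with radius $2^{-p}$ in $O(p^{4/3+\varepsilon})$ bit operations.*

*Proof.* Note that $p\le KM=O(p)$. The integer $b$ exists because $K/M=M$ and $\log\Lambda=O(\log p)$. To obtain $\nu_0$, truncate $\nu$ after $b+3$ binary places and subtract $2^{-b-1}$.

By (A2), the bound (4.4) is at most $2^{-2p+O(p^{2/3}\log p)}$. Step 6 multiplies it by a constant, so the resulting error is below $2^{-p-1}$. It remains to bound the cost and the rounding errors.

*Step 2.* Lemma 4.2 (a) gives $y(\sigma+a/M,x_0)$ in $\tilde O(p)$ operations. The product of the next $3K$ recurrence matrices takes this to $y(s_a,x_0)$. Their entries have length $O(M)$, so the product costs $\tilde O(KM)=\tilde O(p)$ by Lemma 2.1 (a).

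*Step 3.* From the factored form (4.1), each $G(s_a+k)$ is obtained exactly in $\tilde O(M)$ operations, and its entries have length $\tilde O(M)$. By (3.2) and Lemma 2.1 (a), $\Sigma_{2K}(s_a)$ costs $\tilde O(p)$. The number $\omega'(s_a)$ is $s_a-\mu_0$ times $2KM-1$ rational factors of length $O(\log p)$, so it also costs $\tilde O(p)$. The same holds for $\kappa(s_a)=\kappa(\sigma+a/M)$, whose denominator has modulus at least $\sinh\pi$.

Summed over $a$, Steps 2 and 3 cost $\tilde O(Mp)=\tilde O(p^{4/3})$.

*Step 4.* We have
$$
\Omega(\nu)=M^{-2KM}\,(M\nu-Ms_0-2KM+1)_{2KM},
$$
so Corollary 3.2 applies with $T(s)=s$ and $h=1$. For $\Sigma_{8K+1}(\nu)$, use (3.2) with
$$
\psi(s):=c\,\alpha(s)(s+1-\mu_0)\prod_{a=0}^{M-1}(s+1-s_a).
$$
Here $c$ is a positive integer of length $\tilde O(M)$ that makes the coefficients of $\psi$ and $\psi G$ Gaussian integers. The matrix (3.2) has degree $O(M)$ and coefficients of length $\tilde O(M)$, so Corollary 3.2 applies with $h=M$. Moreover, $|\psi(\nu+k)|\ge2^{-b-2}$ for all integers $k\ge0$. Division by $\prod_k\psi(\nu+k)$ therefore loses only $\tilde O(p)$ bits. Step 4 costs $O(p^{4/3+\varepsilon})$.

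*Step 5.* We have $|\omega(\nu)|\ge1$, and both $|\omega(\nu)|$ and $|\Omega(\mu)|$ are at most $2^{\tilde O(p)}$. By (4.8) and (4.9), $\|\Sigma_{8K+1}(\nu)^{-1}\|\le2^{\tilde O(p)}$. The other factors in (4.3) obey the same bound, by their lengths, by (A2), and by $|\eta|\ge2^{-b-2}$. Thus a working precision of $\tilde O(p)$ bits makes the rounding error smaller than $2^{-2p}$. This step costs $\tilde O(Mp)$.

*Step 6.* Lemma 4.2 (b) with $h=M$ gives the cost $\tilde O(p\sqrt{p/M})=\tilde O(p^{4/3})$. ∎

## 5. Application to special functions

All functions in Theorem 5.1 are entire in $\nu$. The named functions are taken on their principal branches.

**Theorem 5.1.** *Let $f(\nu,x)$ and $U$ be one of the following.*

*(a) $1/\Gamma(\nu)$, with $U=\mathbb C$.*

*(b) ${}_rF_q(a_1,\dots,a_r;b_1,\dots,b_q;x)$ with $r\le q+1$, where one parameter equals $\nu$ and the others are fixed and rational. The fixed lower parameters lie outside $\mathbb Z_-$. If $\nu$ is a lower parameter, the function is divided by $\Gamma(\nu)$. Here $U=\mathbb C\setminus\{0\}$, with $[1,\infty)$ also removed if $r=q+1$.*

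*(c) $J_\nu(x)$, $Y_\nu(x)$, $I_\nu(x)$, $K_\nu(x)$, the Struve function $\mathbf H_\nu(x)$, the parabolic cylinder function $D_\nu(x)$, or the incomplete gamma function $\Gamma(\nu,x)$, with $U=\mathbb C\setminus(-\infty,0]$.*

*(d) The Legendre function $P_\nu(x)$, with $U=\mathbb C\setminus((-\infty,-1]\cup\{1\})$.*

*(e) $\int_1^xt^{\nu-1}\varphi(t)\,dt$, where $U$ is simply connected, $1\in U$, $0\notin U$ and $\log 1=0$. Here $\varphi$ solves a linear differential equation over $\mathbb Q(\mathsf i)[x]$ whose leading coefficient has no zero in $U$, with rational initial values at $1$.*

*Then, uniformly on any fixed compact subset of $\mathbb C\times U$, $f(\nu,x)$ can be enclosed with radius $2^{-p}$ in $O(p^{4/3+\varepsilon})$ bit operations.*

*Proof.* We first deal with removable singularities. Suppose a formula for $f$ divides by a fixed nonzero entire function $e(\nu)$ that we can enclose within the claimed cost. It has finitely many zeros near the compact set. Hence, among boundedly many points $\nu+j2^{-2p}$, we can find one with $|e|\ge2^{-O(p)}$. Moving to that point changes $f$ by $O(2^{-2p})$, and the division then needs $O(p)$ guard bits.

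In particular, a fixed number of backward recurrence steps is harmless. It therefore suffices to prove admissibility after replacing $s$ by $s+n_0$ for a fixed large integer $n_0$. Write $\theta:=x\,\partial_x$.

(a) We may assume $\operatorname{Re}\nu\ge1$. As in [1, 11], use
$$
\Gamma(\nu)=\frac{p^\nu e^{-p}}\nu\sum_{k=0}^\infty\frac{p^k}{(\nu+1)_k}+\int_p^\infty t^{\nu-1}e^{-t}dt.
$$
Dropping the integral and the terms with $k\ge6p$ causes an error of at most $p^{O(1)}e^{-p}$. The remaining sum is $\Sigma_{6p}(\nu+1)$ for $G(s)=p/s$, so Corollary 3.2 applies directly. Finally, $\Gamma$ is bounded away from zero on the compact set.

(b) Let $F(s,x)$ be the hypergeometric function with free parameter $s$, and put $y:=(F,\theta F,\dots,\theta^qF)^T$. The hypergeometric equation gives $\theta y=\Theta(s)y$, where $\Theta(s)$ is the companion matrix of
$$
t\prod_{j=1}^q(t+b_j-1)-x\prod_{i=1}^r(t+a_i).
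$$
The leading coefficient $l(x)$ of this polynomial in $t$ is $1$ or $1-x$. If $s=a_1$, comparison of the series gives
$$
s\,y(s+1)=(\Theta(s)+sI)\,y(s),\qquad\det(\Theta(s)+sI)=\pm\frac{s\prod_j(b_j-1-s)}{l(x)}.
$$
If $s=b_1$, it gives
$$
s\,y(s)=(\Theta(s+1)+sI)\,y(s+1),\qquad\det(\Theta(s+1)+sI)=\pm\frac{x\prod_i(a_i-s)}{l(x)}.
$$
Thus (A1) holds after the shift.

Take $x_*=1/2$. Then $\tilde O(p)$ terms of the series suffice, and Lemma 2.1 (a) gives (A3).

If $s=b_1$, the series for $y(s,x_*)$ is uniformly bounded for $\operatorname{Re}s\ge1$, because $|(s)_k|\ge k!$. If $s=a_1$, it is bounded by a constant times
$$
\sum_{k=0}^\infty\frac{(|s|)_k}{k!}\Big(\frac34\Big)^k=4^{|s|}.
$$
Since $\|B\|=O(|s|)$ on compact subsets of $U$, Gronwall's inequality gives (A2). Theorem 4.5 and (a) finish this case.

(c) By (1.1), $J_\nu$ and $I_\nu$ reduce to ${}_0F_1(;\nu+1;\mp x^2/4)/\Gamma(\nu+1)$. Furthermore,
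$$
Y_\nu=\frac{J_\nu\cos\pi\nu-J_{-\nu}}{\sin\pi\nu},\qquad K_\nu=\frac{\pi(I_{-\nu}-I_\nu)}{2\sin\pi\nu},
$$
$$
\mathbf H_\nu(x)=\Big(\frac x2\Big)^{\nu+1}\frac{{}_1F_2(1;\frac32,\nu+\frac32;-x^2/4)}{\Gamma(\frac32)\Gamma(\nu+\frac32)},
$$
$$
D_\nu(x)=2^{\nu/2}\sqrt\pi\,e^{-x^2/4}\left(\frac{{}_1F_1(-\frac\nu2;\frac12;\frac{x^2}2)}{\Gamma(\frac{1-\nu}2)}-\frac{\sqrt2\,x\,{}_1F_1(\frac{1-\nu}2;\frac32;\frac{x^2}2)}{\Gamma(-\frac\nu2)}\right),
$$
$$
\Gamma(\nu,x)=\Gamma(\nu)\Big(1-x^\nu e^{-x}\frac{{}_1F_1(1;\nu+1;x)}{\Gamma(\nu+1)}\Big).
$$
These are covered by (a), (b) and the first paragraph of the proof.

(d) For $y:=(P_s,P_{s+1})^T$, condition (A1) follows from
$$
(s+2)P_{s+2}=(2s+3)xP_{s+1}-(s+1)P_s,
$$
$$
(x^2-1)P_s'=(s+1)(P_{s+1}-xP_s),\qquad(x^2-1)P_{s+1}'=(s+1)(xP_{s+1}-P_s).
$$
Take $x_*=0$. The series $P_s(0)={}_2F_1(-s,s+1;1;\frac12)$ gives (A3). It is bounded by $\big(\sum_k(|s|+1)_k2^{-k/2}/k!\big)^2=e^{O(|s|)}$, so (A2) follows as in (b).

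(e) Write the equation, of order $r$, as $\sum_{i=0}^mx^iR_i(\theta)\varphi=0$ with $R_0R_m\ne0$. Integration by parts shows that
$$
\sum_{i=0}^mR_i(-s-i)\,f(s+i,x)
$$
is a linear combination of $1$ and the functions $x^s\theta^j\varphi(x)$, $j<r$, with coefficients in $\mathbb Q(\mathsf i)[s,x]$. Let $y$ consist of these $r+1$ functions together with $f(s+i,x)$ for $0\le i<m$. If $m=0$, the relation itself recovers $f$ from $y$.

The matrix $C$ is block triangular with determinant $\pm x^rR_0(-s)/R_m(-s-m)$. The denominators in $B$ involve only $x$ and the leading coefficient of the equation. Hence (A1) holds after the shift. The bound $|t^s|\le e^{O(|s|)}$ on compact subsets of $U$ gives (A2). Since $y(s,1)$ is a constant rational vector, (A3) holds with $x_*=1$. ∎

## 6. Algorithm for matrix orders

Let $f(z):=f(z,x)$ be as in Theorem 5.1. Let $A\in\mathbb C^{n\times n}$ have norm bounded by a fixed constant, and let $p\ge n$. Rescaling $z$, we assume $\|A\|\le1$.

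Multiple eigenvalues are separated by a small perturbation, in the spirit of Davies [5]. We perturb only the constant term of the characteristic polynomial $\chi$ of $A$, so no Jordan decomposition is needed. Put $\delta:=2^{-2p}$ and $P:=8p$.

**Algorithm 6.1.** This algorithm encloses $f(A)$ with radius $2^{-p}$.

**Step 1.** Enclose the coefficients of $\chi$.

**Step 2.** For $l=1,\dots,n$, use Lemma 2.2 to compute $z_1,\dots,z_n$ such that $\widehat\chi(z):=\prod_j(z-z_j)$ satisfies $\|\widehat\chi-(\chi-l\delta)\|_1\le2^{-P}$. Stop at the first $l$ for which $\min_j|\widehat\chi'(z_j)|\ge\delta/16$ is verified.

**Step 3.** Enclose $f(z_1),\dots,f(z_n)$ by Theorem 5.1.

**Step 4.** Enclose $g(A)$, where $g$ is the polynomial of degree less than $n$ interpolating $f$ at the $z_j$. Enlarge the radius by the bound (6.1) below.

**Theorem 6.2.** *Let $f$ and $U$ be as in Theorem 5.1, and let $x$ lie in a fixed compact subset of $U$. Let $\|A\|$ be bounded by a fixed constant, and let $p\ge n$. Whatever the Jordan structure of $A$, Algorithm 6.1 encloses $f(A,x)$ with radius $2^{-p}$ in $O(np^{4/3+\varepsilon})+\tilde O(n^3p)$ bit operations.*

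*Proof.* For $|z|\ge2$, we have $|\chi(z)|\ge(|z|/2)^n\ge1$. Hence every monic polynomial of degree $n$ within $2^{-P}$ of $\chi-l\delta$ has all its zeros in $|z|<2$. In particular, Lemma 2.2 applies and $|z_j|<2$.

We show that Step 2 succeeds. The polynomial $\chi$ has at most $n-1$ critical values, so some $l\delta$ has distance at least $\delta/2$ from all of them. For this $l$, we have $|\chi(z_j)-l\delta|\le2^{n-P}\le\delta/4$. The open disc with center $\chi(z_j)$ and radius $\delta/4$ thus contains no critical value and lies in the unit disc.

On this disc, the branch of $\chi^{-1}$ through $z_j$ exists and has modulus less than $2$. Cauchy's estimate gives $|\chi'(z_j)|\ge\delta/8$. Therefore
$$
|\widehat\chi'(z_j)|\ge\delta/8-n2^{n-P}\ge\delta/9,
$$
which leaves enough room to verify the inequality in Step 2.

For the accepted $l$, the Cayley–Hamilton theorem gives $\|\widehat\chi(A)\|\le n\delta+2^{-P}\le2n\delta$. Hermite's formula gives
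$$
f(A)-g(A)=\frac{\widehat\chi(A)}{2\pi\mathsf i}\oint_{|z|=3}\frac{f(z)}{\widehat\chi(z)}(zI-A)^{-1}dz.
$$
On the contour, $|\widehat\chi(z)|\ge1$ and $\|(zI-A)^{-1}\|\le1/2$. Consequently,
$$
\|f(A)-g(A)\|\le3n\delta\max_{|z|=3}|f(z)|, \tag{6.1}
$$
which is below $2^{-p-1}$. The Lagrange basis polynomials have $\|\cdot\|_1$-norm at most $16\cdot3^n/\delta$, so $O(p)$ bits of each $f(z_j)$ suffice. Step 3 thus costs $O(np^{4/3+\varepsilon})$.

In Step 1, compute $\operatorname{tr}A^k$ for $k\le n$ from $O(\sqrt n)$ matrix products and $n$ inner products of length $n^2$ [18]. Then apply Newton's identities, which lose $O(n\log n)$ bits. In Step 4, the Paterson–Stockmeyer scheme [17] uses $O(\sqrt n)$ matrix products and $O(n^3)$ scalar operations. A matrix product costs $\tilde O(n^{2.4}p)$ by [4], so both steps cost $\tilde O(n^3p)$. Each of the at most $n$ trials in Step 2 costs $\tilde O(n^2p)$. ∎

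**Corollary 6.3.** *Let $A$ and $p$ be as in Theorem 6.2. If $A$ has no eigenvalue in $\mathbb Z_-$ and $\|\Gamma(A)\|\le2^p$, then $\Gamma(A)$ can be enclosed with radius $2^{-p}$ at the same cost.*

*Proof.* The matrix $(1/\Gamma)(A)$ has bounded norm, and its inverse is $\Gamma(A)$. Enclose it to $O(p)$ bits by Theorem 6.2. Invert the midpoint by Gaussian elimination with partial pivoting. The growth factor is at most $2^{n-1}$ and the condition number is $O(2^p)$, so $O(p)$ bits suffice. ∎

## 7. Concluding remarks

We have shown that one general complex parameter and a general complex argument can be handled together in $O(p^{4/3+\varepsilon})$ bit operations. For a further function, it is enough to check (A1)–(A3). The bound (4.4) is explicit and does not use the differential equation, so Theorem 4.3 can also be applied on its own.

The results are asymptotic, and we report no implementation. The tables in Theorem 3.1 carry a large overhead, so we do not claim a gain at the precisions in current use. The bounds are not uniform for unbounded orders or for arguments approaching a singular point. Theorem 6.2 concerns $p\ge n$, which differs from the fixed-precision setting of [15].

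Two cases remain beyond this method. One is a function with two or more independent general parameters, such as ${}_1F_1(a;b;x)$. The other is a parameter that satisfies no recurrence, such as the accessory parameter of Heun's equation. We also do not know whether the exponent $4/3$ can be lowered.

## References

[1] P. B. Borwein, *Reduced complexity evaluation of hypergeometric functions*, J. Approx. Theory, 50 (1987), pp. 193–199.

[2] R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*, Cambridge University Press, Cambridge, 2010.

[3] D. V. Chudnovsky and G. V. Chudnovsky, *Approximations and complex multiplication according to Ramanujan*, in Ramanujan Revisited, Academic Press, Boston, 1988, pp. 375–472.

[4] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251–280.

[5] E. B. Davies, *Approximate diagonalization*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1051–1064.

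[6] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, Cambridge, 2013.

[7] W. Gautschi, *Computational aspects of three-term recurrence relations*, SIAM Rev., 9 (1967), pp. 24–82.

[8] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[9] J. van der Hoeven, *Fast evaluation of holonomic functions*, Theoret. Comput. Sci., 210 (1999), pp. 199–215.

[10] L. Jódar, R. Company, and E. Navarro, *Bessel matrix functions: explicit solution of coupled Bessel type equations*, Util. Math., 46 (1994), pp. 129–141.

[11] F. Johansson, *Evaluating parametric holonomic sequences using rectangular splitting*, in Proc. ISSAC 2014; arXiv:1310.3741.

[12] F. Johansson, *Arbitrary-precision computation of the gamma function*, arXiv:2109.08392, 2021.

[13] F. Johansson, *Computing infinite sums of holonomic functions*, arXiv:2611.38074, 2026.

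[14] K. S. Kedlaya and C. Umans, *Fast polynomial factorization and modular composition*, SIAM J. Comput., 40 (2011), pp. 1767–1802.

[15] S. Miyajima, *Verified computation of matrix gamma function*, arXiv preprint, 2020.

[16] V. Y. Pan, *Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding*, J. Symbolic Comput., 33 (2002), pp. 701–733.

[17] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973), pp. 60–66.

[18] F. P. Preparata and D. V. Sarwate, *An improved parallel processor bound in fast matrix inversion*, Inform. Process. Lett., 7 (1978), pp. 148–150.

[19] G. Schmeisser and F. Stenger, *Sinc approximation with a Gaussian multiplier*, Sampl. Theory Signal Image Process., 6 (2007), pp. 199–221.
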